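\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\setenumerate{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bary}{\operatorname{bar}}
\newcommand{\Real}{\operatorname{Re}}

\title{Optimal rates of asymptotic regularity of the Tikhonov-Mann iteration: a gap between normed and $W$-hyperbolic spaces}
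\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we determine the worst-case rates of asymptotic regularity of the Tikhonov-Mann iteration for families of nonexpansive mappings of resolvent type, when the anchor has weight $a/(n+a)$ and the relative increments of the step sizes are at most $c/(n+1)$. Put $\kappa = a/(c+1)$. A linear rate holds in all $W$-hyperbolic spaces if and only if $\kappa > 1$. For $\kappa < 1$ the answer depends on the geometry: the worst-case residual is of order $n^{-(1+\kappa)/2}$ in normed spaces and in CAT(0) spaces, but of order $n^{-1/(2-\kappa)}$ in $W$-hyperbolic spaces. The gap is present already for a single mapping.
\end{abstract}

\section{Introduction}

Bo\c{t} and Meier \cite{BotMei21} approximate a common fixed point of nonexpansive mappings $T_n$ on a Hilbert space by adding a Tikhonov regularization term to the Krasnoselskii-Mann scheme. Building on \cite{CheLeu22}, Cheval \cite{Che23} carried their method over to $W$-hyperbolic spaces, where it becomes the \emph{Tikhonov-Mann iteration}
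\begin{align}
x_{n+1} = (1-\lambda_n) u_n + \lambda_n T_n u_n, \qquad u_n = (1-\beta_n) u + \beta_n x_n. \label{eq:tm}
\end{align}
The motivating families, resolvents and forward-backward operators, depend on step sizes $\gamma_n > 0$ and satisfy a condition isolated in \cite{LeuNicSip18}:
\begin{align}
d(T_m x, T_n x) \leq \frac{\abs{\gamma_m - \gamma_n}}{\gamma_n}\, d(x, T_n x). \label{eq:res}
\end{align}
For such families, \cite{Che23} gives rates of convergence to $0$ for $d(x_n, x_{n+1})$ and $d(x_n, T_n x_n)$ when $(\gamma_n)$ has bounded variation and stays away from $0$. It also shows that both quantities are $O(1/n)$ for $\beta_n = \frac{n}{n+2}$, constant $\lambda_n$ and $\gamma_n = \frac{n+3}{n+2}$.

The order $1/n$ is also the best possible one for these parameters in Hilbert spaces, and such agreement is the usual situation. The $O(1/n)$ bound of Sabach and Shtern \cite{SabSht17} holds in $W$-hyperbolic spaces for several Halpern-type iterations \cite{CheKohLeu23, LeuPin23, CheLeu23}. Likewise, the $O(1/\sqrt{n})$ bound for the Krasnoselskii-Mann iteration in normed spaces \cite{BaiBru96, ComSotVai14} extends to geodesic spaces with a convex metric \cite{FogCol25}. This suggests two questions about \eqref{eq:tm}. How much may the step sizes move before the linear rate is lost? Once it is lost, are the rates in $W$-hyperbolic spaces still those of Hilbert spaces?

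In this paper we answer both questions for
\begin{align*}
\beta_n = \frac{n}{n+a}, \qquad \lambda_n = \lambda \in (0,1), \qquad \abs{\gamma_{n+1} - \gamma_n} \leq \frac{c}{n+1}\gamma_n,
\end{align*}
where $a > 0$ and $c \geq 0$. With $\kappa = a/(c+1)$, the worst-case values of $d(x_n, T_n x_n)$ and of $d(x_n, x_{n+1})$ have the following exact orders.
\begin{center}
\begin{tabular}{lccc}
 & $\kappa < 1$ & $\kappa = 1$ & $\kappa > 1$ \\[1mm] \hline \\[-3mm]
$W$-hyperbolic spaces & $n^{-1/(2-\kappa)}$ & $n^{-1}\log n$ & $n^{-1}$ \\[1mm]
normed, CAT(0) or Hilbert spaces & $n^{-(1+\kappa)/2}$ & $(*)$ & $n^{-1}$
\end{tabular}
\end{center}
For the entry $(*)$ we only show that the order lies between $n^{-1}$ and $n^{-1}\log n$. For example, with the anchor weights of \cite{Che23}, where $a = 2$, the linear rate survives in $W$-hyperbolic spaces exactly when $c < 1$. For $c = 3$ the two orders are $n^{-2/3}$ and $n^{-3/4}$. The same two orders occur for a single mapping when $a = 1/2$. We are not aware of an earlier polynomial gap between normed and $W$-hyperbolic spaces for a fixed point iteration.

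The rates in \cite{CheLeu22, Che23, Che24, DumLeu26} come from a recursive inequality for consecutive iterates. For $\kappa < 1$ this approach gives $O(n^{c-a})$, which does not tend to $0$ if $c \geq a$. For the Halpern iteration ($\lambda = 1$, $c = 0$) with $a < 1$, rotations show that $n^{-a}$ is the true order \cite{She26}. For $\lambda < 1$ and $c = 0$ in normed spaces, one can instead treat the anchor as an error of size $O(1/n)$ in a Krasnoselskii-Mann iteration \cite{BraComPav19}, but this cannot give more than $O(n^{-1/2})$. Both of our exponents are strictly larger than $\max\set{a-c, 1/2}$. They are obtained by comparing the iteration with a restarted copy of itself.

The lower bound in $W$-hyperbolic spaces follows a strategy of Bravo and Cominetti \cite{BraCom18}: first prescribe the distances along an orbit, then extend the mapping by injectivity. Here the convexity mapping $W$ has to be constructed as well, and for this we use Basso's extension of barycenter maps \cite{Bas20}.

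\section{Preliminary notions}

\subsection{Quantitative notions}

We call $\varphi : \N \to \N$ a \emph{rate of $(T_n)$-asymptotic regularity} for $(x_n)$ if $d(x_n, T_n x_n) \leq \frac{1}{k+1}$ whenever $n \geq \varphi(k)$. With $d(x_n, x_{n+1})$ in place of $d(x_n, T_n x_n)$, we speak of a \emph{rate of asymptotic regularity}. An upper bound $Cn^{-\nu}$ yields the rate $k \mapsto \lceil (C(k+1))^{1/\nu} \rceil$. A lower bound of the same order shows that the degree $1/\nu$ cannot be decreased.

We write $A \lesssim B$ if $A \leq CB$ for a constant $C > 0$ depending only on $a$, $c$ and $\lambda$, and $A \asymp B$ if $A \lesssim B \lesssim A$. The threshold in ``for large $n$'' depends on the same parameters. We often use that, for fixed $x, y \geq 0$,
\begin{align}
\prod_{i=j}^{k-1} \frac{i+x}{i+y} \asymp \left(\frac{k}{j}\right)^{x-y} \qquad (1 \leq j \leq k). \label{eq:prod}
\end{align}

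\subsection{$W$-hyperbolic spaces}

A \emph{$W$-hyperbolic space} \cite{Koh05} is a metric space $(X,d)$ with a mapping $W : X \times X \times [0,1] \to X$, written $W(x,y,t) = (1-t)x + ty$, such that
\begin{center}
\begin{tabular}{ll}
(W1) & $d(z, W(x,y,t)) \leq (1-t)d(z,x) + t\,d(z,y)$, \\[1mm]
(W2) & $d(W(x,y,s), W(x,y,t)) = \abs{s-t} d(x,y)$, \\[1mm]
(W3) & $W(x,y,t) = W(y,x,1-t)$, \\[1mm]
(W4) & $d(W(x,z,t), W(y,w,t)) \leq (1-t)d(x,y) + t\,d(z,w)$.
\end{tabular}
\end{center}
In particular, $W(x,y,t)$ is at distance $t\,d(x,y)$ from $x$ and $(1-t)d(x,y)$ from $y$. Convex subsets of normed spaces and CAT(0) spaces are always taken with their usual convex combinations. In a CAT(0) space one also has \cite[Corollary~2.5]{Stu03}
\begin{align}
\begin{split}
d(W(x,z,t), W(y,w,t))^2 \leq{}& (1-t)d(x,y)^2 + t\,d(z,w)^2 \\
&- t(1-t)\big(d(x,z) - d(y,w)\big)^2.
\end{split} \label{eq:cat}
\end{align}

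\subsection{Injective spaces and barycenters}

A metric space $Z$ is \emph{injective} if every nonexpansive map from a subset of a metric space into $Z$ has a nonexpansive extension to the whole space. Every compact metric space $Y$ is contained in its \emph{injective hull} $E(Y)$. This is a compact injective space with the same diameter as $Y$, and the identity is its only nonexpansive self-map that fixes $Y$ pointwise \cite{Isb64, Lan13}.

Let $P(Y)$ be the set of finitely supported probability measures on $Y$. We give it the $1$-Wasserstein distance $d_1(\mu,\mu') = \min_\pi \int d(x,y)\, d\pi(x,y)$, where $\pi$ runs over the couplings of $\mu$ and $\mu'$. A \emph{barycenter map} is a nonexpansive map $\bary : P(Y) \to Y$ with $\bary(\delta_y) = y$ for all $y$.

\begin{proposition}[{\cite[Lemmas~2.5 and 3.3]{Bas20}}]\label{prop:basso}\mbox{}
\begin{enumerate}
\item If $\bary$ is a barycenter map on $Y$, then $W(x,y,t) = \bary((1-t)\delta_x + t\delta_y)$ makes $Y$ a $W$-hyperbolic space.
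\item Let $Y$ be compact and let $\mathcal{M} \subseteq P(Y)$ contain the Dirac measures. Every nonexpansive map $\mathcal{M} \to Y$ with $\delta_y \mapsto y$ extends to a barycenter map on $E(Y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i), (W3) is clear, and the obvious couplings give (W1), (W4) and the inequality $\leq$ in (W2). Equality in (W2) then follows from the triangle inequality. In (ii), extend the map to $P(E(Y)) \to E(Y)$ by injectivity. Then $z \mapsto \bary(\delta_z)$ is nonexpansive and fixes $Y$, so it is the identity.
\end{proof}

\section{Main results}

Fix $a > 0$, $c \geq 0$ and $\lambda \in (0,1)$, and put
\begin{align*}
b = c+1, \qquad \kappa = \frac{a}{b}, \qquad \beta_n = \frac{n}{n+a}, \qquad \alpha_n = 1 - \beta_n = \frac{a}{n+a}.
\end{align*}
Let $X$ be a $W$-hyperbolic space. We call a family $(T_n)$ of nonexpansive self-mappings of $X$ \emph{admissible} if it has a common fixed point $p$ and there are step sizes $\gamma_n > 0$ such that
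\begin{center}
\begin{tabular}{ll}
(H1) & $\abs{\gamma_{n+1} - \gamma_n} \leq \frac{c}{n+1}\gamma_n$ for all $n \in \N$, \\[2mm]
(H2) & inequality \eqref{eq:res} holds for all $x \in X$ and $m, n \in \N$.
\end{tabular}
\end{center}
For $c = 0$ these are the constant families with a fixed point. From now on, $(T_n)$ is admissible, $(x_n)$ and $(u_n)$ are given by \eqref{eq:tm} with $\lambda_n = \lambda$, and $M > 0$ is an upper bound on $d(u,p)$ and $d(x_0,p)$.

The closed ball $D$ with center $p$ and radius $M$ is invariant under $W$ and under each $T_n$, so it contains all the iterates. Put
\begin{align*}
r_n = d(u_n, T_n u_n), \qquad s_n = d(u_n, u_{n+1}).
\end{align*}
Since $d(x_n,u_n) \leq 2M\alpha_n$ and $d(u_n,x_{n+1}) = \lambda r_n$, we have
\begin{align}
\abs{d(x_n, T_n x_n) - r_n} \leq 4M\alpha_n, \qquad \abs{d(x_n,x_{n+1}) - \lambda r_n} \leq 2M\alpha_n. \label{eq:transfer}
\end{align}
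It is therefore enough to estimate $r_n$.

We have $u_0 = u$ and $u_{n+1} = G_n u_n$, where
\begin{align*}
G_n z = W\big(u, W(z, T_n z, \lambda), \beta_{n+1}\big).
\end{align*}
By (W4), $G_n : D \to D$ is $\beta_{n+1}$-Lipschitz. An \emph{orbit from time $m$} is a sequence $z = (z_n)_{n \geq m}$ in $D$ with $z_{n+1} = G_n z_n$. For such an orbit we write $r_n(z) = d(z_n, T_n z_n)$ and $s_n(z) = d(z_n, z_{n+1})$. As above,
\begin{align}
\abs{s_n(z) - \lambda r_n(z)} \leq 2M\alpha_{n+1}. \label{eq:sr}
\end{align}

The first lemma is a variant of the recursive inequality of \cite{Che23}. The difference is that we do not bound the residual in \eqref{eq:res} by $2M$.

\begin{lemma}\label{lem:rec}
Let $z$ be an orbit from time $m$ and let $\sigma_n = (n+a)s_n(z)$. For all $n \geq m$,
\begin{align}
\sigma_{n+1} \leq \frac{(n+b)\sigma_n + 2Mab}{n+a}. \label{eq:rec}
\end{align}
If $\kappa < 1$, then, for $\max\set{m,1} \leq j \leq k$,
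\begin{align}
k\, r_k(z) + M \lesssim (k/j)^{b-a} \big(j\, r_j(z) + M\big). \label{eq:growth}
\end{align}
\end{lemma}
\begin{proof}
Let $z_n' = W(z_n, T_n z_n, \lambda)$. By (W4), (H1), (H2) and \eqref{eq:sr},
\begin{align*}
d(z_n', z_{n+1}') &\leq s_n(z) + \lambda\, d(T_{n+1}z_n, T_n z_n) \leq s_n(z) + \frac{c}{n+1}\lambda r_n(z) \\
&\leq \frac{(n+b)s_n(z) + 2Mc\alpha_n}{n+1}.
\end{align*}
By (W4) and (W2),
\begin{align*}
s_{n+1}(z) \leq \beta_{n+1} d(z_n', z_{n+1}') + 2M(\alpha_{n+1} - \alpha_{n+2}) \leq \frac{(n+b)s_n(z) + 2Mb\alpha_n}{n+1+a},
\end{align*}
which is \eqref{eq:rec}. If $a < b$ and $A = 2Mab/(b-a)$, then \eqref{eq:rec} says that $\sigma_{n+1} + A \leq \frac{n+b}{n+a}(\sigma_n + A)$. By \eqref{eq:sr}, $\sigma_n + A \asymp n r_n(z) + M$ for $n \geq 1$. Now \eqref{eq:growth} follows from \eqref{eq:prod}.
\end{proof}

The second lemma says that a perturbed Krasnoselskii-Mann sequence moves, on average, almost along a geodesic for many steps. It is in the spirit of an inequality of Goebel and Kirk \cite{GoeKir83}, and it starts from the same convexity estimates as \cite{BaiBru96, ComSotVai14}. Averaging reduces them to a recursion in one index.

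\begin{lemma}\label{lem:straight}
Let $N, H \geq 1$ be integers and $R, \varepsilon, \eta \geq 0$. Suppose that the points $z_k, y_k$, $0 \leq k \leq N+H$, of a $W$-hyperbolic space satisfy, for all indices in this range,
\begin{enumerate}
\item $d(z_k,y_k) \leq R$ and $d(z_k,z_{k+1}) \leq R$;
\item $d(z_{k+1}, (1-\lambda)z_k + \lambda y_k) \leq \varepsilon$;
\item $d(y_j,y_k) \leq d(z_j,z_k) + \eta\abs{k-j}$.
\end{enumerate}
Then
\begin{align*}
\frac{\lambda}{N}\sum_{j=0}^{N-1} d(z_j,y_j) \leq \frac{1}{NH}\sum_{j=0}^{N-1} d(z_j,z_{j+H}) + \frac{2}{1-\lambda}\left(H\varepsilon + H^2\Big(\eta + \frac{R}{N}\Big)\right).
\end{align*}
\end{lemma}
\begin{proof}
Let $\eta' = \eta + R/N$ and, for $0 \leq h \leq H$,
\begin{align*}
A_h = \frac{1}{N}\sum_{j=0}^{N-1} d(z_j,z_{j+h}), \qquad B_h = \frac{1}{N}\sum_{j=0}^{N-1} d(z_j,y_{j+h}).
\end{align*}
By (ii) and (W1),
\begin{align}
A_{h+1} \leq (1-\lambda)A_h + \lambda B_h + \varepsilon \qquad (0 \leq h < H). \label{eq:A}
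\end{align}
Using also (iii),
\begin{align*}
d(z_{j+1}, y_{j+h}) \leq (1-\lambda)d(z_j,y_{j+h}) + \lambda d(z_j,z_{j+h}) + \varepsilon + \eta h.
\end{align*}
For $h \geq 1$, the average over $j$ of the left-hand side is at least $B_{h-1} - d(z_0,y_{h-1})/N$, and $d(z_0,y_{h-1}) \leq hR$ by (i). Hence
\begin{align}
B_{h-1} \leq (1-\lambda)B_h + \lambda A_h + \varepsilon + \eta' H \qquad (1 \leq h \leq H). \label{eq:B}
\end{align}
Put $F_h = B_h - A_{h+1}$. Since $A_0 = 0$, \eqref{eq:A} gives $F_0 \geq (1-\lambda)B_0 - \varepsilon$. Adding \eqref{eq:A} and \eqref{eq:B} gives $F_h \geq F_{h-1} - 2\varepsilon - \eta' H$ for $1 \leq h < H$. Rearranging \eqref{eq:B}, we thus get, for $1 \leq h \leq H$,
\begin{align*}
(1-\lambda)(B_h - B_{h-1}) \geq \lambda F_{h-1} - \varepsilon - \eta' H \geq \lambda(1-\lambda)B_0 - 2H\varepsilon - \eta' H^2.
\end{align*}
On the other hand, $B_H - B_0 \leq A_H + \eta H$ by the triangle inequality through $y_j$ and (iii). Sum over $h$ and divide by $(1-\lambda)H$.
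\end{proof}

\subsection{Linear rates of asymptotic regularity}

\begin{theorem}\label{thm:linear}
If $\kappa > 1$, then, for all $n \in \N$,
\begin{align*}
d(x_n,x_{n+1}) \leq \frac{4\kappa}{\kappa-1}\cdot\frac{aM}{n+a}, \qquad d(x_n,T_nx_n) \leq \frac{6\kappa}{\lambda(\kappa-1)}\cdot\frac{aM}{n+a}.
\end{align*}
If $\kappa = 1$, both distances are $\lesssim M n^{-1}\log n$ for $n \geq 2$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:rec} to $(u_n)$. We have $\sigma_0 = a\,d(u,u_1) \leq 2Ma\beta_1 \leq 2M$. If $a > b$, induction gives $\sigma_n \leq 2Mab/(a-b)$, that is, $s_n \leq 2M\alpha_n/(\kappa-1)$. By \eqref{eq:sr}, $\lambda r_n \leq 2M\kappa\alpha_n/(\kappa-1)$, and we conclude by \eqref{eq:transfer}. If $a = b$, then $\sigma_{n+1} \leq \sigma_n + 2Ma^2/(n+a)$, so $\sigma_n \lesssim M\log n$, and we conclude in the same way.
\end{proof}

The step sizes $\gamma_n = \frac{n+3}{n+2}$ of \cite{Che23} satisfy (H1) with $c = 1/8$. For $a = 2$ the theorem allows every $c < 1$, so the step sizes may oscillate, tend to $0$ or tend to $\infty$.

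\subsection{Rates in $W$-hyperbolic spaces for $\kappa < 1$}

For the rest of this section, $\kappa < 1$. Given integers $n \geq 8$ and $1 \leq H \leq n$, put
\begin{align*}
\ell = \ceil{\frac{n}{2}}, \qquad R = \max_{\ell \leq k \leq n} r_k + 2M\alpha_\ell, \qquad \Delta_H = \frac{M}{n}\left(\frac{n}{H}\right)^{1-\kappa}.
\end{align*}
Note that $\Delta_H \geq M/n$ and that, by \eqref{eq:growth},
\begin{align}
r_n \lesssim \min_{\ell \leq k \leq n} r_k + M/n. \label{eq:last}
\end{align}

\begin{lemma}\label{lem:restart}
There is an orbit $z$ from a time $m \leq \ell$ such that, for $\ell \leq k \leq n$,
\begin{align*}
r_k(z) \lesssim \Delta_H \qquad\text{and}\qquad d(u_k,z_k) \lesssim H\Delta_H.
\end{align*}
Consequently, $d(u_j,u_{j+H}) \lesssim H\Delta_H$ for $\ell \leq j \leq n-H$.
\end{lemma}
\begin{proof}
Let $m = \lceil \ell (H/n)^{1/b} \rceil$. As $\ell(H/n)^{1/b} \geq 1/2$, we have $1 \leq m \leq \ell$ and $(m/n)^b \asymp H/n$. By iterating the contraction $G_m$ we find $z_m \in D$ with $d(z_m, G_m z_m) \leq M/m$. Let $z$ be the orbit from time $m$ that starts there. Then $m\, r_m(z) \lesssim M$ by \eqref{eq:sr}, so \eqref{eq:growth} gives
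\begin{align*}
r_k(z) \lesssim \frac{M}{n}(n/m)^{b-a} \asymp \Delta_H.
\end{align*}
Moreover,
\begin{align*}
d(u_k,z_k) \leq 2M\prod_{i=m+1}^k \beta_i \asymp M(m/n)^a \asymp M(H/n)^\kappa = H\Delta_H.
\end{align*}
The last claim follows by the triangle inequality, since $s_k(z) \lesssim \Delta_H$ by \eqref{eq:sr}.
\end{proof}

\begin{theorem}\label{thm:upperW}
Let $\kappa < 1$. For all $n \geq 1$,
\begin{align*}
d(x_n,x_{n+1}) + d(x_n,T_nx_n) \lesssim M n^{-1/(2-\kappa)}.
\end{align*}
Thus $(x_n)$ has rates of asymptotic and $(T_n)$-asymptotic regularity of degree $2-\kappa$.
\end{theorem}
\begin{proof}
Let $N = \floor{n/4}$ and $H \leq N$, so that $\ell + N + H \leq n$. We apply Lemma~\ref{lem:straight} to the points $u_k$ and $y_k = T_k u_k$, with indices starting at $\ell$. Condition (i) holds by \eqref{eq:sr}, and (ii) holds with $\varepsilon = 2M\alpha_\ell$. For $\ell \leq j \leq k \leq n$, (H1) gives
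\begin{align*}
\abs{\gamma_k/\gamma_j - 1} \leq (1+2c/n)^{k-j} - 1 \lesssim (k-j)/n.
\end{align*}
Since $d(y_j,y_k) \leq d(T_j u_j, T_k u_j) + d(u_j,u_k)$, (H2) shows that (iii) holds with some $\eta \lesssim R/n$. Together with \eqref{eq:last} and Lemma~\ref{lem:restart}, we obtain
\begin{align}
r_n \lesssim \Delta_H + \frac{MH}{n} + \frac{H^2}{n}R. \label{eq:master}
\end{align}
Let $\nu = 1/(2-\kappa) \in (1/2,1)$ and $H = \lceil n^{1-\nu} \rceil$. The first two terms are $\lesssim Mn^{-\nu}$, and $H^2/n \to 0$. So there are $C$ and $n_0$, depending only on $a, c, \lambda$, such that
\begin{align}
r_n \leq CMn^{-\nu} + \frac{1}{4}\max_{n/2 \leq k \leq n} r_k \qquad (n \geq n_0). \label{eq:absorb}
\end{align}
Let $A = \max_{1 \leq k \leq n} k^\nu r_k$. If the maximum is attained at some $k < n_0$, then $A \leq 2Mn_0$. Otherwise, \eqref{eq:absorb} at that index gives $A \leq CM + A/2$. In both cases $A \lesssim M$, and \eqref{eq:transfer} finishes the proof.
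\end{proof}

\subsection{Rates in normed and CAT(0) spaces for $\kappa < 1$}

The term $MH/n$ in \eqref{eq:master} comes from treating each step towards the anchor as an error. In normed and in CAT(0) spaces it can be avoided, for different reasons.

\begin{theorem}\label{thm:upperN}
Let $\kappa < 1$ and let $X$ be a convex subset of a normed space or a CAT(0) space. For all $n \geq 1$,
\begin{align*}
d(x_n,x_{n+1}) + d(x_n,T_nx_n) \lesssim M n^{-(1+\kappa)/2}.
\end{align*}
Thus $(x_n)$ has rates of asymptotic and $(T_n)$-asymptotic regularity of degree $2/(1+\kappa)$.
\end{theorem}
\begin{proof}
Let $\nu = (1+\kappa)/2$. If $H \asymp \sqrt{n}$, then $\Delta_H \asymp Mn^{-\nu}$.

In the normed case, put $w_k = \alpha_{k+1}(u - x_{k+1})$ and $y_k = T_k u_k + w_k/\lambda$. Then
\begin{align*}
u_{k+1} = (1-\lambda)u_k + \lambda y_k, \qquad \norm{u_k - y_k} = s_k/\lambda.
\end{align*}
For $\ell \leq k < n$, \eqref{eq:transfer} gives
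\begin{align*}
\norm{w_{k+1} - w_k} \leq 2M(\alpha_{k+1} - \alpha_{k+2}) + \alpha_{k+2}\norm{x_{k+2} - x_{k+1}} \lesssim R/n.
\end{align*}
So Lemma~\ref{lem:straight} applies in the ambient space as in the previous proof, with $R/\lambda$ in place of $R$, with $\eta \lesssim R/n$, and now with $\varepsilon = 0$. By \eqref{eq:sr}, \eqref{eq:last} and Lemma~\ref{lem:restart},
\begin{align*}
r_n \lesssim \Delta_H + H^2R/n.
\end{align*}
Taking $H = \floor{\delta\sqrt{n}}$ with a small enough constant $\delta > 0$ gives \eqref{eq:absorb}, and we conclude as before.

In the CAT(0) case, let $z$ be the orbit of Lemma~\ref{lem:restart} for $H = \floor{\sqrt{n}}$. By (W4), \eqref{eq:cat} and the nonexpansiveness of $T_k$,
\begin{align*}
d(u_{k+1},z_{k+1})^2 \leq d(u_k,z_k)^2 - \lambda(1-\lambda)\big(r_k - r_k(z)\big)^2.
\end{align*}
Summing over $\ell \leq k \leq n$, we find a $k$ in this range with $\abs{r_k - r_k(z)} \lesssim d(u_\ell,z_\ell)/\sqrt{n} \lesssim \Delta_H$. Then $r_k \lesssim \Delta_H$, and the result follows from \eqref{eq:last} and \eqref{eq:transfer}.
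\end{proof}

\section{Optimality of the rates}

The step sizes $\gamma_k^* = \prod_{i=1}^k (1 + c/i)$ satisfy (H1) with equality. In the next two subsections we fix a large $n$ and put
\begin{align*}
\theta_k = \min\set{1, \gamma_k^*/\gamma_n^*}, \qquad t_k = \lambda\sum_{i=0}^{k-1}\theta_i.
\end{align*}
The sequence $(\theta_k)$ is nondecreasing, $\theta_n = 1$, and, for $1 \leq k \leq n$,
\begin{align}
\theta_{k-1} \asymp \theta_k \asymp (k/n)^c, \qquad t_k \asymp k\theta_k \asymp n(k/n)^b. \label{eq:theta}
\end{align}
If $S$ is a nonexpansive mapping with a fixed point, then the family
\begin{align}
T_k x = (1-\theta_k)x + \theta_k Sx \label{eq:family}
\end{align}
is admissible with step sizes $\gamma_k^*$. Indeed, $d(T_jx,T_kx) = \abs{\theta_j/\theta_k - 1}d(x,T_kx)$ by (W2), and $\theta_j/\theta_k$ lies between $1$ and $\gamma_j^*/\gamma_k^*$.

\subsection{The Euclidean plane}

Rotations are standard test cases for Halpern iterations \cite{ConCom23, She26}. We use a slightly damped one.

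\begin{theorem}\label{thm:plane}
For large $n$ there are an admissible family on the Euclidean plane and $u = x_0$, with $M = 1$, such that $d(x_n,x_{n+1})$ and $d(x_n,T_nx_n)$ are both $\gtrsim n^{-(1+\min\set{\kappa,1})/2}$.
\end{theorem}
\begin{proof}
If $\kappa \geq 1$, take $T_k(s,t) = (\max\{s - \frac{1}{n+1}, 0\}, t)$ for all $k$, $u = (1,0)$ and $p = 0$. By induction, the first coordinate of $u_k$ is $1 - \frac{\lambda k}{(a+1)(n+1)}$ for $k \leq n$. Hence $d(x_n,T_nx_n) = \frac{1}{n+1}$ and $d(x_n,x_{n+1}) = \frac{\lambda}{(a+1)(n+1)}$.

Let $\kappa < 1$ and identify the plane with $\mathbb{C}$. Put $\omega = n^{-1/2}$ and $\zeta = \mathrm{i}\omega/(1+\mathrm{i}\omega)$. We use \eqref{eq:family} with $Sz = (1-\zeta)z = z/(1+\mathrm{i}\omega)$, $u = 1$ and $p = 0$, so that $r_n = \abs{\zeta u_n}$. For $0 \leq j \leq n$, let
\begin{align*}
V_j = \prod_{k=0}^{j-1}(1 - \lambda\theta_k\zeta)^{-1} = \exp\big(\mathrm{i}\omega t_j + O(\omega^2t_j)\big), \qquad \pi_j = \alpha_j\prod_{k=j+1}^n\beta_k.
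\end{align*}
As $\omega^2t_j \leq 1$, we have $\abs{V_j} \leq 1 + C\omega^2t_j$ for a constant $C$. The iteration reads $V_{k+1}u_{k+1} = \alpha_{k+1}V_{k+1} + \beta_{k+1}V_ku_k$, so $V_nu_n = \sum_{j=0}^n\pi_jV_j$, where $\sum_j \pi_j = 1$.

Put $f_j = \pi_j/(\lambda\theta_{j-1})$ for $1 \leq j \leq n$, and $f_{n+1} = 0$. Since $V_j - V_{j-1} = \lambda\theta_{j-1}\zeta V_j$, summation by parts gives
\begin{align}
-\zeta V_nu_n = -\zeta\pi_0 + \sum_{j=1}^n (f_j - f_{j+1})(1 - V_j). \label{eq:abel}
\end{align}
The coefficients are nonnegative, because
\begin{align}
\frac{f_{j+1}}{f_j} = \frac{j(j+a)}{(j+1)(j+c)} \leq \frac{j+a}{j+b} < 1 \qquad (1 \leq j < n). \label{eq:ratio}
\end{align}
Let $j_1, \dots, j_2$ be the indices with $2 \leq \omega t_j \leq 4$. For large $n$, $\Real V_j \leq 0$ for these indices. For all other indices, $\Real(1-V_j) \geq -C\omega^2t_j$. Moreover, $\sum_{j=1}^n(f_j - f_{j+1})t_j = \sum_{j=1}^n\pi_j \leq 1$ and $\Real\zeta \leq \omega^2$. Taking real parts in \eqref{eq:abel}, we get
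\begin{align*}
(1+C)r_n \geq f_{j_1} - f_{j_2+1} - (1+C)/n.
\end{align*}
By \eqref{eq:theta}, $(j/n)^b \asymp n^{-1/2}$ and $\theta_{j-1} \asymp 1/(\omega j)$ for $j_1 \leq j \leq j_2$. Since $\omega(t_{j_2} - t_{j_1}) \geq 1$, it follows that $j_2 - j_1 \gtrsim j_2$. So \eqref{eq:ratio} gives
\begin{align*}
f_{j_1} - f_{j_2+1} \gtrsim f_{j_1} \asymp \omega(j_1/n)^a \asymp n^{-(1+\kappa)/2}.
\end{align*}
This dominates $1/n$, and \eqref{eq:transfer} finishes the proof.
\end{proof}

\subsection{$W$-hyperbolic spaces}

In a linear space, the average of two points of a circle lies inside the circle, and this damps any fast rotation. We construct a space in which the step towards the anchor undoes the damping. The next proposition shows that this step can be prescribed almost freely: it only has to move points by $O(\alpha_k)$ and to obey the estimate that (W2) and (W4) impose.

Let $Y = \set{0,\dots,n} \times [0,1]$ and, for $0 \leq k \leq n$, write
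\begin{align*}
\bar u_k = (k,0), \qquad \bar v_k = (k,\theta_k), \qquad \bar x_{k+1} = (k,\lambda\theta_k).
\end{align*}
We consider the following conditions on a metric $\rho$ on $Y$ and a number $K > 0$.
\begin{center}
\begin{tabular}{ll}
(P1) & $\rho((j,s),(k,t)) = \psi_{jk}(t-s)$ with $\psi_{jk}$ convex on $[-1,1]$, for all $j,k$, \\[2mm]
(P2) & $\rho(\bar u_k,\bar x_k) \leq K\alpha_k$ for $1 \leq k \leq n$, \\[2mm]
(P3) & $\rho(\bar u_j,\bar u_k) \leq \beta_k\rho(\bar x_j,\bar x_k) + K(\alpha_j - \alpha_k)$ for $1 \leq j < k \leq n$, \\[2mm]
(P4) & $\rho \leq K$.
\end{tabular}
\end{center}

\begin{proposition}\label{prop:realize}
There is $L \geq 2$, depending only on $a$ and $\lambda$, with the following property. If (P1)--(P4) hold, then there are a compact $W$-hyperbolic space of diameter $L$, an admissible family on it with step sizes $\gamma_k^*$, and $u = x_0$, such that
\begin{align*}
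r_n \geq \rho\big((n,0),(n,1)\big)/K.
\end{align*}
\end{proposition}
\begin{proof}
After rescaling $\rho$, we may assume that $K = 1$.

\textbf{The mappings.} Each $\psi_{kk}$ is continuous at $0$, so $Y$ is compact. Let $Z = E(Y)$, with metric again denoted by $\rho$. To a measure in $P(Y)$ that is supported on one segment $\set{k} \times [0,1]$ and has mean $t$ there, assign the point $(k,t)$. By (P1) and Jensen's inequality, applied to any coupling, this assignment is nonexpansive. By Proposition~\ref{prop:basso} it extends to a barycenter map $\bary$ on $Z$, which makes $Z$ a $W$-hyperbolic space.

By (P1), the map $(k,0) \mapsto (k,1)$ is isometric, so it extends to a nonexpansive $S : Z \to Z$. This has a fixed point: take a limit point, as $t \uparrow 1$, of the fixed points of the contractions $z \mapsto (1-t)\bar u_0 + tSz$. Let $(\bar T_k)$ be the family \eqref{eq:family} on $Z$. For $k \leq n$,
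\begin{align*}
\bar T_k\bar u_k = \bar v_k, \qquad \bary\big((1-\lambda)\delta_{\bar u_k} + \lambda\delta_{\bar v_k}\big) = \bar x_{k+1}.
\end{align*}

Define $\xi_0 = 0$ and $\xi_{k+1} = (1-\lambda)\beta_k\xi_k + \lambda$. Then $\lambda \leq \xi_k < 1$ for $k \geq 1$. Also $\xi_k \to 1$, since $1 - \xi_{k+1} \leq (1-\lambda)(1 - \xi_k + \alpha_k)$. We can therefore choose $L$ such that
\begin{align}
\beta_1(\lambda L - 2) \geq 2, \qquad L\max\set{\lambda(1-\xi_k), \abs{\beta_k\xi_k - \lambda}} \geq 1 \quad (k \geq 1). \label{eq:L}
\end{align}
Let $X = [0,L] \times Z$ with the maximum metric $d$, and let $T_k(s,z) = (L,\bar T_kz)$. These mappings are nonexpansive, have a common fixed point and inherit (H2) from $(\bar T_k)$.

\textbf{The convexity mapping.} Put $u = x_0 = (0,\bar u_0)$ and, for $0 \leq k \leq n$,
\begin{align*}
u_k = (L\beta_k\xi_k,\bar u_k), \qquad v_k = T_ku_k = (L,\bar v_k), \qquad x_{k+1} = (L\xi_{k+1},\bar x_{k+1}).
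\end{align*}
Note that $u_0 = u$. We look for a $W$ on $X$ for which these points are the iterates. Let
\begin{align*}
\mu_k &= (1-\lambda)\delta_{u_k} + \lambda\delta_{v_k} \quad (0 \leq k \leq n), \\
\tilde\mu_k &= \alpha_k\delta_u + \beta_k\delta_{x_k} \quad (1 \leq k \leq n).
\end{align*}
Write $\bar\mu$ for the projection of $\mu \in P(X)$ to $Z$. Define $f(\mu) = \bary(\bar\mu)$ if $\mu$ is a Dirac measure or one of the $\mu_k$, and $f(\tilde\mu_k) = \bar u_k$.

\textbf{Claim:} $f$ is nonexpansive, and in particular well defined.

\textbf{Proof of claim:} Since $\mu \mapsto \bary(\bar\mu)$ is nonexpansive, we only have to compare $\tilde\mu_k$ with another measure $\mu$ of the list. We use that $Z$ has diameter at most $1$, while $d(u,x) \geq 2$ for $x \in [2,L] \times Z$.
\begin{enumerate}
\item Let $\mu$ be a Dirac measure in $[2,L] \times Z$, or $\mu = \mu_j$ with $j \geq 1$. The latter is also supported in that set, by \eqref{eq:L}. For $x = (s,z)$ in the support, $d(u,x) \geq 1 + \rho(\bar x_k,z)$ and $d(x_k,x) \geq \rho(\bar x_k,z)$. So, by (P2),
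\begin{align*}
d_1(\tilde\mu_k,\mu) \geq \alpha_k + \int\rho(\bar x_k,z)\,d\bar\mu(z) \geq \alpha_k + \rho(\bar x_k,f(\mu)) \geq \rho(\bar u_k,f(\mu)).
\end{align*}
\item If $\mu = \delta_{(s,z)}$ with $s < 2$, then $d_1(\tilde\mu_k,\mu) \geq \beta_1(\lambda L - 2) \geq 1$.
\item Let $\mu = \mu_0$. Moving the atom at $v_0$ costs at least $\lambda L(1-\xi_k)$, and the means of the first coordinates differ by $L\abs{\beta_k\xi_k - \lambda}$. So $d_1(\tilde\mu_k,\mu_0) \geq 1$ by \eqref{eq:L}.
\item Let $\mu = \tilde\mu_j$, say with $j < k$. In any coupling, at least $\alpha_j - \alpha_k$ of the mass $\beta_k$ at $x_k$ comes from $u$, and the rest comes from $x_j$. Since $d(u,x_k) \geq 1 + \rho(\bar x_j,\bar x_k)$, (P3) gives
\begin{align*}
d_1(\tilde\mu_j,\tilde\mu_k) \geq \beta_k\rho(\bar x_j,\bar x_k) + \alpha_j - \alpha_k \geq \rho(\bar u_j,\bar u_k).
\end{align*}
\end{enumerate}
\hfill $\blacksquare$

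As $Z$ is injective, $f$ extends to a nonexpansive map $P(X) \to Z$. Then $\mu \mapsto (\int s\,d\mu(s,z), f(\mu))$ is a barycenter map on $X$. It sends $\tilde\mu_k$ to $u_k$ and $\mu_k$ to $x_{k+1}$. For the associated $W$, our points therefore satisfy \eqref{eq:tm} for $k \leq n$. Finally, $r_n \geq \rho(\bar u_n,\bar v_n)$ and $\bar v_n = (n,1)$.
\end{proof}

It remains to find suitable metrics. Their building block is a bounded distance on the strip $\R \times [0,1]$ which is convex in the direction $(1,1)$. For $0 < q \leq 1/4$, $\tau \in \R$ and $\abs{h} \leq 1$, let
\begin{align*}
\Phi(s) &= \int_0^s (1 - 2qv)_+\,dv, \\
g(\tau,h) &= \Phi(\abs{\tau}) + q\min\set{\abs{\tau},\abs{h}}^2 + 2q(\abs{h} - \abs{\tau})_+.
\end{align*}
The function $\Phi$ is concave and equals $s - qs^2$ on $[0,2]$. Hence
\begin{align*}
g(\tau,h) = \begin{cases} \Phi(\abs{\tau}) + qh^2 & \text{if } \abs{h} \leq \abs{\tau}, \\ (1-2q)\abs{\tau} + 2q\abs{h} & \text{if } \abs{\tau} \leq \abs{h}. \end{cases}
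\end{align*}
It follows that $g$ is nondecreasing in $\abs{\tau}$ and in $\abs{h}$, and $2q$-Lipschitz in $h$. Also, $g(h,h) = \abs{h}$ and $g(\tau,h) \leq \min\set{\abs{\tau} + 1, 1/q}$.

\begin{lemma}\label{lem:gauge}\mbox{}
\begin{enumerate}
\item $(y,y') \mapsto g(y'-y)$ is a metric on $\R \times [0,1]$.
\item For every $w \in \R$, the function $h \mapsto g(w+h,h)$ is convex on $[-1,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Only the triangle inequality needs a proof. By monotonicity, it is enough to bound $g(\tau_1+\tau_2,h)$ for $\tau_1,\tau_2 \geq 0$ and $h,h_1,h_2 \in [0,1]$ with $h \leq h_1+h_2$. Put $h_i' = \min\set{h_i,\tau_i}$. By concavity, $\Phi(s) + \Phi(t) - \Phi(s+t)$ is nondecreasing in $s$ and in $t$, so its value at $(\tau_1,\tau_2)$ is at least its value $2qh_1'h_2'$ at $(h_1',h_2')$. Comparing $h$ with $\min\set{h,h_1'+h_2'}$ by the Lipschitz property, we get
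\begin{align*}
g(\tau_1+\tau_2,h) &\leq \Phi(\tau_1+\tau_2) + q(h_1'+h_2')^2 + 2q(h_1 - h_1' + h_2 - h_2') \\
&\leq g(\tau_1,h_1) + g(\tau_2,h_2).
\end{align*}

(ii) For $w = 0$ the function is $\abs{h}$, so by symmetry let $w > 0$. For $h \geq -w/2$ it equals $\Phi(w+h) + qh^2$, whose derivative $\max\set{1-2qw,2qh}$ is nondecreasing. This settles the case $w \geq 2$. If $w < 2$, then on $[-1,-w/2]$ it equals $(1-2q)\abs{w+h} - 2qh$, which is convex with slopes at most $1-4q \leq 1-2qw$.
\end{proof}

Let $\kappa \leq 1$ and $1 \leq Q \leq n/4$. We attach to $Q$ the quantities
\begin{align*}
q = \frac{Q}{n}, \quad m = \big\lceil nQ^{-1/b} \big\rceil, \quad e_k = \prod_{i=1}^k\beta_{\max\set{i,m}}, \quad w_k = \min\set{\frac{k}{m}, \Big(\frac{m}{k}\Big)^a},
\end{align*}
with $w_0 = 0$. Then $m \leq n$ and $(m/n)^b \asymp 1/Q$. By \eqref{eq:prod}, \eqref{eq:theta} and $\beta_m^m \geq \exp(-a)$, for $k \geq 1$,
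\begin{align}
\begin{gathered}
qm\theta_m \asymp 1, \qquad e_k \asymp \min\set{1,(m/k)^a}, \\
e_{k-1} - e_k = \alpha_{\max\set{k,m}}e_{k-1} \lesssim \alpha_kw_k.
\end{gathered} \label{eq:e}
\end{align}
Define
\begin{align*}
\rho_Q\big((j,s),(k,t)\big) = \abs{e_j - e_k} + \min\set{e_j,e_k}\, q\, g(t_k - t_j + t - s,\, t - s).
\end{align*}

\begin{lemma}\label{lem:metric}
The function $\rho_Q$ is a metric on $Y$, it satisfies (P1), and $\rho_Q \leq 1$. Moreover, for indices up to $n$:
\begin{enumerate}
\item $\rho_Q(\bar u_k,\bar x_k) \lesssim (w_k + Q^{2-\kappa}/n)\,\alpha_k$ if $k \geq 1$;
\item $\rho_Q(\bar u_j,\bar u_k) - \beta_k\rho_Q(\bar x_j,\bar x_k) \lesssim w_k(\alpha_j - \alpha_k)$ if $1 \leq j < k$;
\item $\rho_Q((j,s),(k,t)) - \abs{e_j - e_k} \lesssim w_k + q$ if $j \leq k$;
\item $\rho_Q((n,0),(n,1)) \asymp Q^{1-\kappa}/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gauge}(i), applied to the points $(t_k+t,t)$, the factor $qg$ is a pseudometric on $Y$. It is bounded by $1$, so $\rho_Q \leq 1$. Consider a detour from segment $j$ to segment $k$ through segment $i$. If $e_i \geq \min\set{e_j,e_k}$, the triangle inequality holds for each of the two terms. Otherwise, let $\delta = \min\set{e_j,e_k} - e_i$. The detour increases the first term by $2\delta$ and decreases the second by at most $\delta$. As $(e_k)$ is strictly decreasing and $g(h,h) = \abs{h}$, $\rho_Q$ is a metric. Lemma~\ref{lem:gauge}(ii) gives (P1).

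(i) We have $\rho_Q(\bar u_k,\bar x_k) = e_{k-1} - e_k + 2\lambda q^2e_k\theta_{k-1}$. The first difference is bounded in \eqref{eq:e}. Since $a \leq b$,
\begin{align*}
kq^2e_k\theta_{k-1} \lesssim q^2(m/k)^a\, n(k/n)^b \leq q^2n(m/n)^a \asymp Q^{2-\kappa}/n.
\end{align*}

(ii) Let $A = e_{j-1} - e_{k-1} + e_{k-1}q\Phi(t_k - t_j)$. As $g(\tau,h) \geq \Phi(\abs{\tau})$, we have $A \leq \rho_Q(\bar x_j,\bar x_k)$. As $(\beta_i)$ is increasing, $\rho_Q(\bar u_j,\bar u_k) \leq \beta_{\max\set{k,m}}A$. So the left-hand side of (ii) is at most $0$ if $k \geq m$. If $k < m$, it is at most
\begin{align*}
\alpha_kA \leq \alpha_k(k-j)(\alpha_m + q\theta_m) \lesssim \frac{\alpha_k(k-j)}{m} = \frac{j+a}{m}(\alpha_j - \alpha_k) \lesssim w_k(\alpha_j - \alpha_k).
\end{align*}

(iii) If $k > m$, the left-hand side is at most $e_k \lesssim w_k$. If $k \leq m$, it is at most $q(t_k+2) \leq qk\theta_m + 2q \lesssim w_k + q$.

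(iv) This distance is $qe_n \asymp q(m/n)^a \asymp Q^{1-\kappa}/n$.
\end{proof}

\begin{theorem}\label{thm:lowerW}
Let $\kappa \leq 1$. There are a bounded $W$-hyperbolic space, an admissible family on it and $u = x_0$ such that, for all large $n$,
\begin{align*}
d(x_n,x_{n+1}) \asymp d(x_n,T_nx_n) \asymp \begin{cases} n^{-1/(2-\kappa)} & \text{if } \kappa < 1, \\ n^{-1}\log n & \text{if } \kappa = 1. \end{cases}
\end{align*}
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:linear} and \ref{thm:upperW}. For the lower bounds, it is enough to find, for each large $n$, a metric with (P1)--(P4), $K \lesssim 1$ and $\rho((n,0),(n,1))$ of the stated order. Indeed, the spaces given by Proposition~\ref{prop:realize} all have diameter $L$ and use the same step sizes. Their product, with the supremum metric and coordinatewise $W$ and $T_k$, is then $W$-hyperbolic, carries an admissible family, and has $r_n$ at least of the stated order for all large $n$. Now apply \eqref{eq:transfer}.

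If $\kappa < 1$, take $\rho = \rho_Q$ with $Q = n^{1/(2-\kappa)}$, which is at most $n/4$ for large $n$. Lemma~\ref{lem:metric} gives (P1)--(P4), and $Q^{1-\kappa}/n = n^{-1/(2-\kappa)}$.

Let $\kappa = 1$. Put $\rho' = \sum_Q\rho_Q$ and $\Lambda_k = \sum_Q e_k$, where $Q$ runs over the powers of $2$ in $[1,n/4]$. The corresponding numbers $m$ are comparable to a geometric progression, so $\sum_Q w_k \lesssim 1$ for each $k$. Also $\sum_Q Q/n \leq 1$. Write $\Lambda_{jk} = \abs{\Lambda_j - \Lambda_k}$. By Lemma~\ref{lem:metric} and \eqref{eq:e}, there is $K' \lesssim 1$ such that $\rho'$ satisfies (P1)--(P3) with constant $K'$ and
\begin{align*}
\Lambda_{jk} \leq \rho'\big((j,s),(k,t)\big) \leq \Lambda_{jk} + K', \qquad \Lambda_{k-1} - \Lambda_k \leq K'\alpha_k.
\end{align*}
Moreover, $\rho'((n,0),(n,1)) \asymp n^{-1}\log n$. To obtain (P4), we truncate $\rho'$. Let
\begin{align*}
F(x,r) = (K'+1)\min\set{x,1} + (1-x)_+r,
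\end{align*}
and let $\rho = F(\Lambda_{jk},\rho')$ between segments $j$ and $k$. This is the average over $\xi \in [0,1]$ of the metrics that equal $\rho'$ if $\floor{\Lambda_j+\xi} = \floor{\Lambda_k+\xi}$ and $K'+1$ otherwise. So $\rho$ is a metric bounded by $K'+1$, and it agrees with $\rho'$ on each segment. It satisfies (P1), and also (P2), since $\rho \leq (K'+2)\rho'$.

For (P3), let $1 \leq j < k$ and $x = \Lambda_{j-1} - \Lambda_{k-1}$. The differences $e_{i-1} - e_i$ are nonincreasing, so $\Lambda_{jk} \leq x \leq K'(k-j)\alpha_j$. Either $\Lambda_{jk} \geq 1$, or $\rho'(\bar u_j,\bar u_k) \leq K'+1$. In both cases,
\begin{align*}
\rho(\bar u_j,\bar u_k) \leq F\big(x,\rho'(\bar u_j,\bar u_k)\big) \leq \beta_k\rho(\bar x_j,\bar x_k) + (K'+1)\alpha_kx + K'(\alpha_j - \alpha_k).
\end{align*}
Since $(k-j)\alpha_j\alpha_k = a(\alpha_j - \alpha_k)$, (P3) follows.
\end{proof}

This completes the proof of the table in the introduction. In particular, Theorem~\ref{thm:upperN} cannot be derived from (W1)--(W4) alone. We do not know the optimal exponent in Busemann spaces.

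\subsection{Bounded step sizes}

For $c > 0$ the step sizes $\gamma_k^*$ are unbounded. In normed spaces, oscillating step sizes in a compact interval already force the exponent of Theorem~\ref{thm:upperN}. The example is a version of the right shift \cite{ConCom23} with a speed that depends on the position.

\begin{proposition}
Let $c > 0$, $\kappa < 1$ and $(1+\kappa)/2 < \nu < 1$. There is a sequence $(\gamma_k)$ in $[1,2]$ such that, for every large $n$, some admissible family of linear mappings on $\ell^\infty$ with these step sizes, and some $u = x_0$, give $M = 1$ and $r_n \geq n^{-\nu}$.
\end{proposition}
\begin{proof}
Here constants and thresholds may also depend on $\nu$. Choose $\vartheta \in (0,1)$ such that $b' = 1 + \vartheta^2c$ satisfies $(1 + a/b')/2 < \nu$. Choose $0 < \varepsilon \leq \log 2$ with $\vartheta\exp(2\varepsilon) \leq 1$. Then
\begin{align}
\abs{x^{\pm\vartheta} - 1} \leq \abs{x-1} \qquad\text{whenever } \abs{\log x} \leq \varepsilon. \label{eq:power}
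\end{align}
Let $\varepsilon' = \varepsilon(1-\vartheta)/\vartheta$. Let $\phi : \R \to [0,\varepsilon]$ be a periodic function that rises from $0$ to $\varepsilon$ with slope $1$, rests for a time $\varepsilon'$, falls to $0$ with slope $-1$, and rests again for a time $\varepsilon'$. Put $\tau_k = \log\gamma_k^*$ and $\gamma_k = \exp\phi(\tau_k)$. As $\phi$ is $1$-Lipschitz, (H1) holds. For $1 \leq k \leq n$, let
\begin{align*}
v_k = \exp\left(-\vartheta\int_{\tau_k}^{\tau_n}\abs{\phi'}\right) \asymp (k/n)^{b'-1}.
\end{align*}
This sequence is nondecreasing and $v_n = 1$.

For $1 \leq j \leq n$, the function $\phi$ is monotone on $[\tau_j - \varepsilon'/2, \tau_j + \varepsilon'/2]$. For $k \in \N$ put
\begin{align*}
v_k^j = \min\set{1, v_j(\gamma_k/\gamma_j)^{\pm\vartheta}},
\end{align*}
with the sign $+$ if $\phi$ is nondecreasing there and $-$ otherwise. Then $v_k^j = v_k$ whenever $1 \leq k \leq n$ and $\abs{\tau_k - \tau_j} \leq \varepsilon'/2$.

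Let $m = \lceil Cn^{1-1/(2b')} \rceil$, where $C$ is a large constant, and let $p_k = \lambda\sum_{j=m}^{k-1}v_j$ for $m \leq k \leq n$. For $i \in \N$, let $j(i)$ be the largest $j \in [m,n]$ with $p_j \leq i$. Define
\begin{align*}
(T_kx)(i) = x(i) + v_k^{j(i)}\big(x(i-1) - x(i)\big), \qquad\text{where } x(-1) = 0.
\end{align*}
These mappings are nonexpansive and fix $0$. By \eqref{eq:power} they satisfy (H2), coordinate by coordinate.

Take $u = (1,1,\dots)$. Then $u_k(i) = \Pr(Z_k \leq i)$ for the following Markov chain, started at $Z_0 = 0$. At step $k$, it moves from $i$ to $i+1$ with probability $\lambda v_k^{j(i)}$, and afterwards it is independently reset to $0$ with probability $\alpha_{k+1}$. Hence
\begin{align*}
r_n = \sup_i v_n^{j(i)}\Pr(Z_n = i).
\end{align*}

Suppose that $m \leq k \leq n$ and $\abs{i - p_k} \leq 2\sqrt{n}$. Then $\abs{j(i) - k} \leq 1 + 2\sqrt{n}/(\lambda v_m)$. Since $mv_m \asymp C^{b'}\sqrt{n}$ uniformly in $C$, we can fix $C$ so that, for large $n$,
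\begin{align*}
\abs{\tau_{j(i)} - \tau_k} \leq c\abs{j(i) - k}/m \leq \varepsilon'/2.
\end{align*}
Thus $v_k^{j(i)} = v_k$ for all such $i$ and $k$.

There are $\gtrsim m$ times $l \in [m,2m]$ with $p_l \leq \sqrt{n}$. Each is the time of the last reset up to $n$ with probability $\alpha_l\prod_{k=l+1}^n\beta_k \asymp m^{-1}(m/n)^a$. Condition on such an $l$. We couple $Z_k$, $l \leq k \leq n$, with the sum $Z_k'$ of independent Bernoulli variables with means $\lambda v_l,\dots,\lambda v_{k-1}$, so that the two agree as long as $\abs{Z_k' - p_k} \leq 2\sqrt{n}$. The mean of $Z_k'$ is $p_k - p_l$ and its variance is at most $n/4$. By Kolmogorov's maximal inequality, this bound persists up to time $n$ with probability at least $3/4$. So some $i$ with $\abs{i - p_n} \leq 2\sqrt{n}$ has
\begin{align*}
\Pr(Z_n = i) \gtrsim (m/n)^an^{-1/2} \asymp n^{-(1+a/b')/2}.
\end{align*}
For this $i$ we have $v_n^{j(i)} = 1$, and the claim follows for large $n$.
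\end{proof}

\section{Optimal rates for the Tikhonov-forward-backward algorithm with variable step-size}

Let $\mathcal{H}$ be a Hilbert space, $A : \mathcal{H} \rightrightarrows \mathcal{H}$ a maximally monotone operator with resolvents $J_{\gamma A} = (\Id + \gamma A)^{-1}$, and $B : \mathcal{H} \to \mathcal{H}$ a $\beta$-cocoercive operator. For step sizes $\gamma_n \in (0,2\beta)$, the algorithm of \cite{BotMei21, Che23} is iteration \eqref{eq:tm} for
\begin{align*}
T_n = J_{\gamma_nA}(\Id - \gamma_nB).
\end{align*}
We keep the parameters $\beta_n = \frac{n}{n+a}$ and $\lambda_n = \lambda$.

\begin{corollary}
Suppose that (H1) holds and that $A+B$ has a zero within distance $M$ of $u$ and $x_0$. Then, for $n \geq 2$,
\begin{align*}
\norm{x_n - x_{n+1}} + \norm{x_n - T_nx_n} \lesssim \begin{cases} Mn^{-(1+\kappa)/2} & \text{if } \kappa < 1, \\ Mn^{-1}\log n & \text{if } \kappa = 1, \\ Mn^{-1} & \text{if } \kappa > 1. \end{cases}
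\end{align*}
For $\kappa \neq 1$ these orders are optimal, already for $\mathcal{H} = \R^2$.
\end{corollary}
\begin{proof}
The mappings $T_n$ are nonexpansive, their fixed points are the zeros of $A+B$, and they satisfy \eqref{eq:res} by \cite[Lemma~3.2]{BotMei21}. So Theorems~\ref{thm:linear} and \ref{thm:upperN} apply.

Both examples in Theorem~\ref{thm:plane} are of the present form. The first has $B = 0$, $\gamma_k = 1$ and $A = \partial f$, where $f(s,t) = s/(n+1)$ for $s \geq 0$ and $f(s,t) = \infty$ otherwise. The second has $A = 0$, the $1$-cocoercive operator $Bz = \zeta z$, and the step sizes $\theta_k \in (0,1]$, which satisfy (H1).
\end{proof}

\end{document}
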